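# Non-Local Error Bounds and Global Convergence Analysis of Neural Collapse under the MSE and Cross-Entropy Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained features model with weight decay. For a smooth convex loss with quadratic growth and a full-rank optimal classifier, we prove an explicit error bound at every point whose classifier has full rank. For balanced classes and the bias-free MSE loss, the bound extends to the nearest non-optimal critical point, and on any fixed fraction of that radius its constant is optimal up to a constant factor. We also treat the MSE loss with a bias and the cross-entropy loss. For balanced classes, we then prove that gradient descent with suitable constant block step sizes reaches neural collapse in polynomial time from any initial point with a full-rank classifier. For the MSE loss with a bias, this last result requires the bias penalty to lie below an explicit threshold.

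## 1 Preliminaries and Main Results

Consider $N\ge K$ samples from $K\ge2$ classes, whose one-hot labels $y_j$ are the columns of $Y$. The classes are *balanced* if each has $n$ samples. The unconstrained features model [4] of neural collapse [3] is

$$\min_{x=(W,H,b)}F(x):=g(W^TH+b\mathbf 1_N^T)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2+\frac{\lambda_b}2\|b\|^2, \tag{1}$$

where $W\in\mathbb R^{d\times K}$, $H\in\mathbb R^{d\times N}$, the penalties are positive, and $g(Z)=\frac1N\sum_j\mathcal L(z_j,y_j)$. Throughout, $g$ is nonnegative and convex with an $L$-Lipschitz gradient. For the bias-free model, delete all terms containing $b$ and read $1/\lambda_b$ as $0$. Let $\mathcal X$ be the optimal set and $\Delta(x):=F(x)-\min F$.

**Definition 1** (cf. [5]). *An error bound with radius $\delta>0$ and constant $\kappa$ holds if*

$$\operatorname{dist}(x,\mathcal X)\le\kappa\|\nabla F(x)\|\quad\text{whenever }\operatorname{dist}(x,\mathcal X)\le\delta. \tag{2}$$

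Put $\lambda:=\sqrt{\lambda_W\lambda_H}$ and $\rho:=(\lambda_H/\lambda_W)^{1/4}$. Our constants are expressed through the convex problem

$$\min_{M,b}\ g(M+b\mathbf 1_N^T)+\lambda\|M\|_*+\frac{\lambda_b}2\|b\|^2. \tag{3}$$

**Fact 1** (cf. [6]). *One has $\lambda\|W^TH\|_*\le\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2$. Let $M^*=U\Sigma V^T$ be a compact SVD, $Z^*:=M^*+b^*\mathbf 1_N^T$, and $G^*:=\nabla g(Z^*)$. Then $(M^*,b^*)$ solves (3) if and only if, for some $\Omega$,*

$$G^*=-\lambda(UV^T+\Omega),\quad U^T\Omega=0,\quad\Omega V=0,\quad\tau:=\|\Omega\|\le1,\quad G^*\mathbf 1_N=-\lambda_bb^*. \tag{4}$$

We assume throughout that (3) has a unique solution and that $r:=\operatorname{rank}M^*$ satisfies $1\le r\le d$. Set

$$z:=\sigma_r(M^*),\qquad\delta_*:=\sqrt{z(\rho^2+\rho^{-2})}. \tag{5}$$

**Definition 2.** *Problem (1) is saturated if $g(Z)=g(UU^TZ)$ for all $Z$.*

This is the meaning of a full-rank optimal classifier, and it forces $\tau=0$. It holds if $r=K$. It also holds if $r=K-1$ and the loss is invariant under a common shift of the logits, since (4) then gives $\mathbf 1_K^TU=0$.

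At a point $x$, write $Z:=W^TH+b\mathbf 1_N^T$, $G:=\nabla g(Z)$, $E:=Z-Z^*$, and $D:=g(Z)-g(Z^*)-\langle G^*,E\rangle\ge0$.

**Definition 3.** *A number $\mu>0$ is a growth modulus at $x$ if $D\ge\frac\mu2\|U^TE\|_F^2$. Given such a number, set*

$$\chi:=\frac\lambda z\Big(\frac1\mu+\frac N{\lambda_b}\Big). \tag{6}$$

**Earlier work.** Error bounds for (1) were introduced in [2]. Our starting point is [1], which treats balanced classes and the mean squared error (MSE) loss. Without a bias, for fixed $n,K$ and $\lambda_W=\lambda_H=\lambda\to0$, its Theorem 1 and Lemma 2 give a radius of order $\lambda^2$ and a constant of order $\lambda^{-3}$. Its Theorem 2 allows a bias in one parameter regime, for the problem with one feature per class. For squared losses without a bias, related local results cover general targets [7], and all critical points of deep linear networks [8].

The minimizers and the strict saddle property are known from [9, 10]. This property yields convergence from almost every initial point (see [11]), but by itself it does not exclude exponential running time [12]. Without weight decay, [13, 14] obtain global rates from a conserved imbalance between the layers. Also without weight decay, [15] proves collapse under the cross-entropy (CE) loss from Hadamard initializations.

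**Main results.** For balanced classes let $c:=1-K\sqrt n\,\lambda$. We always take $c>0$, since otherwise the optimal classifier vanishes for both losses.

1. For a saturated problem with arbitrary class sizes and a growth modulus, the error bound holds with constant $4(1+\chi)/(\theta\lambda_{\min})$ on the radius $(1-\theta)\delta_*$. It also holds at any distance if $\sigma_r(WU)\ge\theta\rho\sqrt z$ (Theorem 1).
2. For the balanced bias-free MSE loss, this constant is $4/(\theta c\lambda_{\min})$. No constant below $1/(4c\lambda_{\min})$ is possible, and no error bound has radius $\delta_*$. The orders $\lambda^2$ and $\lambda^{-3}$ above therefore improve to the optimal orders $1$ and $\lambda^{-1}$. With a bias, we cover all penalties except one threshold, where the error bound fails for $d\ge K$ (Theorem 2). Theorem 3 treats the balanced CE loss.
3. For balanced classes, in both MSE settings of [1] and for the CE loss, gradient descent converges globally with a polynomial iteration bound and no perturbation (Theorem 4 and Corollary 1). With suitable constant step sizes for the blocks $W,H,b$, any initial point with a full-rank classifier is allowed.

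In the third result, a single common step size is covered under an initial imbalance condition when $\lambda_W<\lambda_H$, with also $\lambda_W\le\lambda_b$ for the MSE loss with a bias. We prove no global rate for a common step size when $\lambda_W\ge\lambda_H$, or for general imbalanced classes.

**Notation.** We write $\|\cdot\|$ for the spectral norm of a matrix and for the Euclidean norm of a vector or a tuple. The set $\mathcal O^{d\times r}$ consists of the matrices with orthonormal columns. Let $P:=I-\frac1K\mathbf 1_K\mathbf 1_K^T$ and $\Pi:=I-UU^T$. The smallest and largest penalties present in (1) are $\lambda_{\min}$ and $\lambda_{\max}$. We use

$$\nabla_WF=HG^T+\lambda_WW,\qquad\nabla_HF=WG+\lambda_HH,\qquad\nabla_bF=G\mathbf 1_N+\lambda_bb, \tag{7}$$

and $\|x\|_\lambda^2:=\lambda_W\|W\|_F^2+\lambda_H\|H\|_F^2+\lambda_b\|b\|^2$. The standard matrix inequalities used below can be found in [16].

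## 2 Neural Collapse with a Regularized Convex Loss

We begin with the optimal set, whose form is standard, and the growth of $F$ around it. Let $E_1:=U^T(W^TH-M^*)$.

**Lemma 1.** *We have $D\le\Delta$ everywhere, and*

$$\mathcal X=\big\{(\rho O\Sigma^{1/2}U^T,\ \rho^{-1}O\Sigma^{1/2}V^T,\ b^*):O\in\mathcal O^{d\times r}\big\}. \tag{8}$$

*If $\tau<1$ and $\mu$ is a growth modulus at $x$, then*

$$\lambda\|E_1\|_F^2\le2\chi z\Delta,\qquad\min_{x^*\in\mathcal X}\|x-x^*\|_\lambda^2\le\frac{4(1+\chi)}{1-\tau}\Delta. \tag{9}$$

*Proof.* Define

$$A:=\frac{\sqrt{\lambda_W}WU+\sqrt{\lambda_H}HV}{\sqrt2},\qquad B:=\frac{\sqrt{\lambda_W}WU-\sqrt{\lambda_H}HV}{\sqrt2},$$

$$C^2:=\lambda_W\|W\Pi\|_F^2+\lambda_H\|H(I-VV^T)\|_F^2,\qquad\Delta_1:=D+\frac{\lambda_b}2\|b-b^*\|^2.$$

By Fact 1, the optimal value of (3) is a lower bound for $F$, and the points in (8) attain it. Expanding with (4) gives

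$$\Delta=\Delta_1+\|B\|_F^2+\frac{C^2}2-\lambda\langle\Omega,W^TH\rangle\ge\Delta_1+\|B\|_F^2+\frac{1-\tau}2C^2. \tag{10}$$

Moreover,

$$A^TA=2\lambda\Sigma+B^TB+\lambda(E_1V+V^TE_1^T). \tag{11}$$

If $\Delta=0$, then $(W^TH,b)$ solves (3), so it equals $(M^*,b^*)$. The identity in (10) gives $B=0$ and $C=0$, and (11) gives $A^TA=2\lambda\Sigma$. This proves (8).

For general $x$, the Cauchy–Schwarz inequality yields

$$\|E_1\|_F^2\le\big(\|U^TE\|_F+\sqrt N\|b-b^*\|\big)^2\le2\chi z\Delta_1/\lambda,$$

which implies the first bound in (9).

Let $X_1:=(A^TA)^{1/2}$, $X_2:=(2\lambda\Sigma+B^TB)^{1/2}$, and $X_3:=(2\lambda\Sigma)^{1/2}$. Then $X_2\succeq X_3\succeq\sqrt{2\lambda z}\,I$. Pair the identity $X_1^2-X_2^2=X_1(X_1-X_2)+(X_1-X_2)X_2$ with $X_1-X_2$ and use (11) to get

$$\|X_1-X_2\|_F\le\frac{2\lambda\|E_1\|_F}{\sqrt{2\lambda z}}\le2\sqrt{\chi\Delta_1}.$$

Also, $\|X_2-X_3\|_F^2=\|B\|_F^2-2\langle X_3,X_2-X_3\rangle\le\|B\|_F^2$. By Cauchy–Schwarz and (10), it follows that $\|X_1-X_3\|_F^2\le(1+4\chi)\Delta$.

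Write $A=OX_1$ with $O\in\mathcal O^{d\times r}$, and let $x^*$ be the corresponding point in (8). Using (10) once more,

$$\|x-x^*\|_\lambda^2=\|X_1-X_3\|_F^2+\|B\|_F^2+C^2+\lambda_b\|b-b^*\|^2\le\Big(1+4\chi+\frac2{1-\tau}\Big)\Delta.$$

This implies the second bound. □

A critical point is optimal when $\|G\|\le\lambda$; see, e.g., [11]. The next lemma makes this certificate quantitative by comparing $U^TG$ with its polar factor. Define

$$e^2:=\frac{\|\nabla_WF\|_F^2}{\lambda_W}+\frac{\|\nabla_HF-W\Pi G\|_F^2}{\lambda_H}+\frac{\|\nabla_bF\|^2}{\lambda_b}.$$

Let $e_0$ be the same quantity with $W\Pi G$ omitted, so that $e_0\le\|\nabla F\|/\sqrt{\lambda_{\min}}$. For $\theta\in(0,1]$, consider the conditions

$$\sigma_r(WU)\ge\theta\rho\sqrt z, \tag{12}$$

$$\operatorname{dist}(x,\mathcal X)\le(1-\theta)\delta_*. \tag{13}$$

**Lemma 2.** *Suppose that $\tau<1$ and $\mu$ is a growth modulus at $x$. If (12) holds, then $\Delta\le2(1+\chi)e^2/\theta^2$. If (12) or (13) holds, then*

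$$\operatorname{dist}(x,\mathcal X)\le\frac{4(1+\chi)}{\theta\sqrt{(1-\tau)\lambda_{\min}}}\,e. \tag{14}$$

*Proof.* Take a polar decomposition $-U^TG/\lambda=SJ$, where $S\succeq0$ is $r\times r$ and $JJ^T=I_r$. Put

$$W_1:=\sqrt{\lambda_W}WU,\qquad H_1:=\sqrt{\lambda_H}HJ^T,\qquad H_2:=\sqrt{\lambda_H}H(I-J^TJ).$$

By (7), we have $e^2=e_1^2+\|(\nabla_WF)\Pi\|_F^2/\lambda_W+\|\nabla_bF\|^2/\lambda_b$, where

$$\begin{aligned}e_1^2&:=\|W_1-H_1S\|_F^2+\|H_1-W_1S\|_F^2+\|H_2\|_F^2\\&=\tfrac12\|(W_1+H_1)(I-S)\|_F^2+\tfrac12\|(W_1-H_1)(I+S)\|_F^2+\|H_2\|_F^2.\end{aligned}$$

Let $\sigma^2:=\sigma_r(W_1)^2+\sigma_r(H_1)^2$. Since $(I+S)^2$ dominates both $I$ and $(I-S)^2$,

$$e_1^2\ge\tfrac12\|W_1-H_1\|_F^2+\|H_2\|_F^2,\qquad e_1^2\ge\sigma^2\|I-S\|_F^2. \tag{15}$$

Convexity of $g$ gives

$$\begin{aligned}\Delta\le{}&\langle G,W^TH-M^*\rangle+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2-\lambda\|M^*\|_*\\&+\langle\nabla_bF,b-b^*\rangle-\frac{\lambda_b}2\|b-b^*\|^2.\end{aligned}\tag{16}$$

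Splitting $G=UU^TG+\Pi G$, we see that the first inner product equals

$$\lambda\langle(I-S)J,E_1\rangle-\langle W_1,H_1\rangle+\lambda\langle J,U^TM^*\rangle+\langle(\nabla_WF)\Pi,W\Pi\rangle-\lambda_W\|W\Pi\|_F^2.$$

Use $\langle J,U^TM^*\rangle\le\|M^*\|_*$ and complete the squares in $W\Pi$ and $b-b^*$. This yields

$$\Delta\le\lambda\|I-S\|_F\|E_1\|_F+\frac{\|W_1-H_1\|_F^2+\|H_2\|_F^2}2+\frac{\|(\nabla_WF)\Pi\|_F^2}{2\lambda_W}+\frac{\|\nabla_bF\|^2}{2\lambda_b}.$$

If $\sigma>0$, then (9) and (15) bound the right-hand side by $(e/\sigma)\sqrt{2\chi\lambda z\Delta}+e^2$. Young's inequality now gives

$$\Delta\le2\big(1+\chi\lambda z/\sigma^2\big)e^2. \tag{17}$$

Under (12) we have $\sigma^2\ge\theta^2\lambda z$, which proves the first claim. Furthermore, (9) and (17) imply (14) whenever $\sigma^2\ge\theta^2\lambda z/2$.

It remains to treat (13). Weyl's inequality and the triangle inequality in $\mathbb R^2$ give

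$$\big(\sigma_r(WU)^2+\sigma_r(H)^2\big)^{1/2}\ge\delta_*-\operatorname{dist}(x,\mathcal X). \tag{18}$$

Since $\delta_*^2=\lambda z(1/\lambda_W+1/\lambda_H)$, we also have

$$\lambda z\le\min\{\lambda_W,\lambda_H\}\,\delta_*^2\le2\lambda z. \tag{19}$$

The identity $\lambda_HHH^T=H_1H_1^T+H_2H_2^T$ shows that $\sigma_r(H_1)^2\ge\lambda_H\sigma_r(H)^2-e^2$. Hence $\sigma^2\ge\theta^2\lambda z-e^2$ under (13), which settles the case $e^2\le\theta^2\lambda z/2$. In the opposite case, (19) gives $\lambda_{\min}\operatorname{dist}^2(x,\mathcal X)\le2\lambda z<4e^2/\theta^2$. □

**Theorem 1.** *Suppose that Problem (1) is saturated, $\mu$ is a growth modulus at $x$, and $x$ satisfies (12) or (13). Then*

$$\operatorname{dist}(x,\mathcal X)\le\frac{4(1+\chi)}{\theta\lambda_{\min}}\|\nabla F(x)\|.$$

*Proof.* Saturation gives $\Pi G=0$ everywhere. Thus $\tau=0$ and $e=e_0$, and Lemma 2 applies. □

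The constant involves neither $d$ nor $L$. Matching lower bounds will come from the following linearization.

**Proposition 1.** *Suppose that there is no bias, $g$ is $C^2$, and $\Sigma=zI$. Suppose also that $USV^T$ is an eigenvector of $\nabla^2g(Z^*)$ with eigenvalue $\mu_0>0$ for some symmetric $S\ne0$. Then every error bound has $\kappa\ge(1+\chi_0)/(4\lambda_{\min})$, where $\chi_0:=\lambda/(\mu_0z)$.*

*Proof.* Normalize $\|S\|_F=1$. For $O\in\mathcal O^{d\times r}$ and a unit vector $\xi\in\mathbb R^2$, let

$$x_t:=\big(O(\rho\sqrt zI+t\xi_1S)U^T,\ O(\rho^{-1}\sqrt zI+t\xi_2S)V^T\big).$$

A nearest point in (8) maximizes $\langle O',OX_t\rangle$ over $O'$, where the symmetric matrix $X_t$ tends to $\delta_*^2I$ as $t\to0$. Hence $O'=O$ and $\operatorname{dist}(x_t,\mathcal X)=t$ for small $t>0$. Expanding (7) gives $\|\nabla F(x_t)\|=t\|Q_0\xi\|+o(t)$, where

$$Q_0=\frac1{\chi_0}\begin{bmatrix}\lambda_W(1+\chi_0)&\lambda(1-\chi_0)\\\lambda(1-\chi_0)&\lambda_H(1+\chi_0)\end{bmatrix}.$$

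Its determinant is $4\lambda^2/\chi_0$, and its larger eigenvalue is at least $\lambda_{\max}(1+\chi_0)/\chi_0$. The smaller eigenvalue is therefore at most $4\lambda_{\min}/(1+\chi_0)$. Choose $\xi$ to be its eigenvector. □

## 3 MSE Loss with and without a Bias Term

Let $\mathcal L(z_j,y_j)=\frac12\|z_j-y_j\|^2$, with balanced classes and $c>0$. Problem (3) is strictly convex, $G=G^*+E/N$, and $\mu=L=1/N$ is valid everywhere.

Put $u:=\mathbf 1_K/\sqrt K$ and $v:=\mathbf 1_N/\sqrt N$. Choose $\bar U\in\mathcal O^{K\times(K-1)}$ with $\bar U\bar U^T=P$, and set $\bar V:=Y^T\bar U/\sqrt n$. Then $Y=\sqrt n(\bar U\bar V^T+uv^T)$ and $\lambda=\sqrt n(1-c)/N$. When there is a bias, let

$$\beta:=\frac{\lambda_b}{1+\lambda_b},\qquad c':=1-\frac{1-c}\beta,\qquad c'_+:=\max\{c',0\}.$$

The regime of [1, Theorem 2] is $c'<0<c$. We first record the known solutions [1, 10] in the present notation.

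**Proposition 2.** *Without a bias, $M^*=cY$. With a bias,*

$$M^*=\sqrt n\,(c\bar U\bar V^T+c'_+uv^T),\qquad b^*=\frac{1-c'_+}{K(1+\lambda_b)}\mathbf 1_K.$$

*If $c'\le0$, then $r=K-1$ and $\Omega=\tau uv^T$ with $\tau=\beta/(1-c)$.*

*Proof.* Without a bias, $G^*=-\lambda Y/\sqrt n$. With a bias, substitution gives

$$G^*=-\lambda\Big(\bar U\bar V^T+\frac{\beta(1-c'_+)}{1-c}uv^T\Big),\qquad G^*\mathbf 1_N=-\lambda_bb^*.$$

In each case (4) holds. □

When $c'<0$, the problem is not saturated. As in [1], we treat the all-ones direction separately. Let

$$w:=Wu,\quad h:=Hv,\quad p:=b-b^*,\quad p_0:=u^Tp,\quad\xi:=(w,h,p,p_0).$$

Holding $W,H$ fixed and regarding the four components of $\xi$ as independent, define a symmetric matrix $Q$ by

$$\begin{aligned}\xi^TQ\xi={}&\lambda_W\|w\|^2+\lambda_H\|h\|^2-2\tau\lambda\langle w,h\rangle+\lambda_b(\|p\|^2+p_0^2)\\&+\tfrac1N\|H^Tw+\sqrt Np_0v\|^2+\tfrac1N\|W^Th+\sqrt Np\|^2.\end{aligned}\tag{20}$$

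**Lemma 3.** *Suppose that there is a bias and $c'<0$. At every $x$,*

$$\big((\nabla_WF)u,\ (\nabla_HF)v,\ \nabla_bF,\ u^T\nabla_bF\big)=Q\xi, \tag{21}$$

$$\|E^Tu\|^2+\|Ev\|^2\le\frac{Ne_0^2}{1-\tau}. \tag{22}$$

*If $e_0^2\le(1-\tau)N\lambda^2$, then $e\le5e_0/(1-\tau)$.*

*Proof.* Proposition 2 gives $G^{*T}u=-\tau\lambda v$, $G^*v=-\tau\lambda u$, and

$$E^Tu=H^Tw+\sqrt Np_0v,\qquad Ev=W^Th+\sqrt Np.$$

By (7), the four components on the left of (21) are

$$\lambda_Ww-\tau\lambda h+\frac{HE^Tu}N,\quad\lambda_Hh-\tau\lambda w+\frac{WEv}N,\quad\lambda_bp+\frac{Ev}{\sqrt N},\quad\lambda_bp_0+\frac{v^TE^Tu}{\sqrt N}.$$

These are the components of $Q\xi$.

Let $y^2:=\lambda_W\|w\|^2+\lambda_H\|h\|^2+\lambda_b\|p\|^2$. Pairing (21) with $\xi$ gives

$$(1-\tau)y^2+\tfrac1N\big(\|E^Tu\|^2+\|Ev\|^2\big)\le2e_0y.$$

This implies $y\le2e_0/(1-\tau)$, and maximizing $2e_0y-(1-\tau)y^2$ gives (22). Finally, $\Pi=uu^T$, so

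$$e-e_0\le\frac{\|w\|\,\|G^Tu\|}{\sqrt{\lambda_H}}\le y\Big(\tau+\frac{e_0}{\lambda\sqrt{N(1-\tau)}}\Big).$$

Under the last hypothesis, this is at most $2y$. □

**Theorem 2.** *Consider the MSE loss with balanced classes, $c>0$, and $d\ge r$. For every $\theta\in(0,1)$, the error bound holds with radius $(1-\theta)\delta_*$ in the following cases.*

*(i) Without a bias: $r=K$, $z=\sqrt n\,c$, and $\kappa=4/(\theta c\lambda_{\min})$.*

*(ii) With a bias and $c'>0$: $r=K$, $z=\sqrt n\,c'$, and $\kappa=4/(\theta c'\lambda_{\min})$.*

*(iii) With a bias and $c'<0$: $r=K-1$, $z=\sqrt n\,c$, and*

$$\kappa=\frac{40}{\theta c\tau(1-\tau)^{3/2}(1-c)^{1/2}\lambda_{\min}}.$$

*In case (i), every error bound has $\kappa\ge1/(4c\lambda_{\min})$. In cases (i) and (iii), the radius $(1-\theta)\delta_*$ requires $\kappa\ge N/(2\theta z)$, and there is a non-optimal critical point at distance exactly $\delta_*$ from $\mathcal X$. With a bias, $c'=0$, and $d\ge K$, no error bound holds.*

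*Proof.* In cases (i) and (ii), the problem is saturated and $1+\chi$ equals $1/c$ and $1/c'$, respectively. Apply Theorem 1.

In case (iii), $1+\chi=1+1/(\tau c)\le2/(\tau c)$. If $e_0^2\le(1-\tau)N\lambda^2$, the claim follows from Lemmas 2 and 3. Otherwise (19) gives

$$\lambda_{\min}\operatorname{dist}^2(x,\mathcal X)\le2\lambda z\le\frac{2c\,e_0^2}{(1-\tau)(1-c)},$$

which also suffices.

The first lower bound is Proposition 1 with $\mu_0=1/N$. For the second, multiply the first column of $O$ in (8) by $\theta\in[0,1)$, and call the resulting point $x_\theta$. Its distance from $\mathcal X$ is at most $(1-\theta)\delta_*$, and (18) shows that equality holds. Here $E=z(\theta^2-1)u_1v_1^T$, where $u_1,v_1$ are the first columns of $U,V$. In case (iii), $v_1\perp\mathbf 1_N$, so $\nabla_bF=0$. Thus (7) gives

$$\|\nabla F(x_\theta)\|=\frac zN\,\theta(1-\theta^2)\,\delta_*.$$

This proves $\kappa\ge N/(2\theta z)$, and $\theta=0$ gives the critical point.

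Finally, let $c'=0$, so that $\tau=1$. Take a point $(W^*,H^*,b^*)$ of (8) and a unit vector $o$ orthogonal to the columns of $O$. At the point

$$(W^*+t\rho ou^T,\ H^*+t\rho^{-1}ov^T,\ b^*),$$

we have $E=t^2uv^T$, and the expressions in (7) vanish when $G$ is replaced by $G^*$. Hence the gradient is $O(t^2)$, while the distance from $\mathcal X$ is at least $\|Wu\|=\rho|t|$. □

## 4 Cross-Entropy Loss

Let $\mathcal L(z_j,y_j)=\log\sum_i\exp(z_{ij})-\langle z_j,y_j\rangle$, with balanced classes and $c>0$, with or without a bias. We may take $L=1/N$. Define

$$\pi:=\frac{1-c}K,\qquad m:=\log\Big(1+\frac c\pi\Big),\qquad\nu(x):=\max_{i,j}|(PE)_{ij}|.$$

The solution below is the simplex configuration of [9]. The growth estimate uses the self-concordance argument of [17].

**Proposition 3.** *The unique solution of (3) is $M^*=mPY$, $b^*=0$. The problem is saturated, with $r=K-1$ and $\Sigma=\sqrt n\,mI$. The number $\pi/(N(1+\nu(x)))$ is a growth modulus at $x$. Moreover, $\nu(x)\le1$ whenever $\Delta(x)\le\pi/(4N)$.*

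*Proof.* The softmax of $mPy_j$ is $\pi\mathbf 1_K+cy_j$. Hence $G^*=-\lambda PY/\sqrt n$ and $G^*\mathbf 1_N=0$, which verifies (4). All solutions share $b$, since its penalty is strictly convex. They share $PM$, since the loss is strictly convex on $\mathbf 1_K^\perp$. They also satisfy $\mathbf 1_K^TM=0$ by (4), so the solution is unique.

Let $f$ be the $j$th column of $PE$. For $t\ge0$, every entry of the softmax of $z_j^*+tf$ is at least $\pi\exp(-2\nu t)$. The second derivative of $t\mapsto\mathcal L(z_j^*+tf,y_j)$ is the variance of $f$ under this distribution. Since $f\perp\mathbf 1_K$, it is at least $\pi\exp(-2\nu t)\|f\|^2$. Taylor's formula gives

$$D\ge\frac\pi N\|PE\|_F^2\int_0^1(1-t)\exp(-2\nu t)\,dt\ge\frac{\pi\|PE\|_F^2}{2N(1+\nu)},$$

where the last step uses $(2+s)\exp(-s)\ge2-s$ for $s\ge0$. The final claim follows from $\|PE\|_F\ge\nu$ and $D\le\Delta$. □

**Theorem 3.** *Consider the CE loss with balanced classes, $c>0$, and $d\ge K-1$. If $x$ satisfies (12) or (13), then*

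$$\operatorname{dist}(x,\mathcal X)\le\frac4{\theta\lambda_{\min}}\Big(1+\frac{K(1+\nu(x))+(1-c)/\lambda_b}m\Big)\|\nabla F(x)\|.$$

*If $\operatorname{dist}(x,\mathcal X)\le\delta\le\delta_*$, then $\nu(x)\le(2\delta_*+1)\delta$, so an error bound holds with every radius below $\delta_*$. Without a bias and for $K\ge4$, every error bound has $\kappa\ge(1+K/m)/(4\lambda_{\min})$.*

*Proof.* The first claim follows from Theorem 1 and Proposition 3. For the second, every column of $E$ has norm at most $\delta_*\delta+\delta^2/2+\delta$.

For the lower bound, let $f_1:=(1,-1,0,0,\dots)^T$, $f_2:=(0,0,1,-1,0,\dots)^T$, and $S':=f_1f_2^T+f_2f_1^T$. This matrix has zero diagonal and zero row sums. For $S:=U^TS'U$, the $j$th column of $USV^T=S'Y/\sqrt n$ is therefore orthogonal to $\mathbf 1_K$ and $y_j$. The Hessian of the $j$th loss at $z_j^*$ is $\operatorname{diag}(q_j)-q_jq_j^T$ with $q_j=\pi\mathbf 1_K+cy_j$, and it multiplies such a column by $\pi$. Apply Proposition 1 with $\mu_0=\pi/N$, for which $\chi_0=K/m$. □

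## 5 Global Convergence of Gradient Descent

We now study $x_{t+1}=x_t-\eta\nabla F(x_t)$. Until Corollary 1, assume $a:=\lambda_H-\lambda_W>0$ and one of the following.

- **(A)** The problem is saturated and $\Sigma=zI$. Set $U_0:=U$ and $k:=r$.
- **(B)** The problem is that of Theorem 2(iii), and $\lambda_W\le\lambda_b$. Set $U_0:=I_K$ and $k:=K$.

For balanced classes, case (A) includes the bias-free MSE loss and the CE loss. We also assume that

$$\text{the $k$th largest eigenvalue of }W_0U_0U_0^TW_0^T-H_0H_0^T\text{ equals }\alpha^2\text{ for some }\alpha>0. \tag{23}$$

This holds if $\sigma_k(W_0U_0)>\|H_0\|$. By Sylvester's law of inertia, it also holds if $[W_0U_0,H_0]$ has full column rank. For $d\ge N+k$, that is almost surely true under Gaussian initialization of any scale.

Imbalance conditions of this kind are used in [13, 14]. Under weight decay the imbalance is no longer conserved, so we use only its sign. We show that a determinant grows, up to controlled errors, as long as $F$ stays above its minimum. This potential is related to the logarithmic Lyapunov function of [15], but here the singular vectors are free to move.

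Set $F_0:=F(x_0)$ and

$$R:=\sqrt{\frac{2F_0}{\lambda_{\min}}},\quad\zeta:=\sqrt{4R^2+N},\quad\ell:=3L\zeta^2+2\lambda_{\max},\quad\Gamma:=\sqrt{2LF_0},\quad\omega:=\frac a{a+2\Gamma}.$$

Fix a step size

$$0<\eta\le\min\{1/(2\ell),\ a/\Gamma^2\}, \tag{24}$$

and write $\Delta_t:=\Delta(x_t)$ and $\mathcal S_T:=\eta\sum_{t<T}\|\nabla F(x_t)\|$.

**Lemma 4.** *For all $t$ and $T$, we have $\|x_t\|\le R$, $\|G_t\|_F\le\Gamma$, and*

$$\Delta_{t+1}\le\Delta_t-\frac\eta2\|\nabla F(x_t)\|^2,\quad\|G_{t+1}-G_t\|_F\le L\zeta\eta\|\nabla F(x_t)\|,\quad\mathcal S_T\le\sqrt{2F_0\eta T}.$$

*Proof.* If $F(x)\le F_0$, then $\|x\|\le R$ and $\|G\|_F^2\le2Lg(Z)\le\Gamma^2$. On the ball $\|x\|\le2R$, the map $x\mapsto Z$ is $\zeta$-Lipschitz. Thus $G$ is $L\zeta$-Lipschitz there and has norm at most $\Gamma+3RL\zeta$. By (7), $\nabla F$ is Lipschitz on this ball with constant

$$L\zeta^2+\Gamma+3RL\zeta+\lambda_{\max}\le\ell,$$

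where we used $\Gamma\le LR^2+\lambda_{\min}$ and $2R\le\zeta$.

If $F(x_t)\le F_0$, comparison with a minimizer gives $\|\nabla F(x_t)\|\le2\ell R$. The step therefore stays in this ball, and the descent lemma applies. Induction proves the pointwise claims. Summing the descent inequality and using Cauchy–Schwarz bounds $\mathcal S_T$. □

Define

$$\varphi(\gamma):=\frac{2\gamma}{a+\sqrt{a^2+4\gamma^2}},\qquad s(\gamma):=\lambda_W-\gamma\varphi(\gamma)=\frac{\lambda_W+\lambda_H-\sqrt{a^2+4\gamma^2}}2.$$

The number $s(\gamma)$ is the smaller eigenvalue of $\begin{bmatrix}\lambda_W&\gamma\\\gamma&\lambda_H\end{bmatrix}$. The function $s$ is concave, $1$-Lipschitz, and at most $\lambda_W$. For $X\in\mathbb R^{j\times N}$ with $j\le K$, let

$$\Phi(X):=\sum_{i=1}^j\log\big(1-\eta s(\sigma_i(X))\big).$$

Let $O\in\mathcal O^{d\times k}$ contain the top $k$ eigenvectors of the matrix in (23). Put $A_t:=O^TW_tU_0$, $B_t:=O^TH_t$, and $\hat G_t:=U_0^TG_t$.

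**Lemma 5.** *Every $A_t$ is invertible, and*

$$\sum_{t<T}\Phi(\hat G_t)\le\log|\det A_T|+k\log\frac2{\omega\alpha}+\frac{\sqrt kL\zeta}{a\omega}\mathcal S_T.$$

*Proof.* In both cases $G_t=U_0\hat G_t$. With $\vartheta:=1-\eta\lambda_H\ge\frac12$, the updates give

$$A_{t+1}=\vartheta A_t+\eta(aA_t-B_t\hat G_t^T),\qquad B_{t+1}=\vartheta B_t-\eta A_t\hat G_t.$$

In the difference of the two Gram matrices, the mixed terms with coefficient $\eta\vartheta$ cancel. Dropping the Gram matrix of $\eta(aA_t-B_t\hat G_t^T)$, we obtain

$$A_{t+1}A_{t+1}^T-B_{t+1}B_{t+1}^T\succeq\vartheta^2(A_tA_t^T-B_tB_t^T)+\eta(2\vartheta a-\eta\Gamma^2)A_tA_t^T.$$

By (23), (24), and induction, $A_tA_t^T\succ B_tB_t^T$ for all $t$. Hence $A_t$ is invertible and $\|A_t^{-1}B_t\|\le1$. Also $|\det A_0|\ge\alpha^k$.

Take an SVD $\hat G_t=\sum_{i=1}^k\gamma_iu_iv_i^T$, and set $\Theta_t:=\sum_i\varphi(\gamma_i)u_iv_i^T$. Then

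$$A_{t+1}-B_{t+1}\Theta_t^T=(A_t-B_t\Theta_t^T)\sum_i\big(1-\eta s(\gamma_i)\big)u_iu_i^T. \tag{25}$$

To check this, apply both sides to $u_i$ and use $\gamma\varphi(\gamma)^2+a\varphi(\gamma)=\gamma$.

We have $\|\Theta_t\|\le\varphi(\Gamma)\le1-\omega$. The odd function $\varphi$ is $(1/a)$-Lipschitz. A Lipschitz function of symmetric matrices retains its Lipschitz constant in the Frobenius norm [16]. Applying this to $\begin{bmatrix}0&\hat G_t\\\hat G_t^T&0\end{bmatrix}$ and using Lemma 4 gives

$$\|\Theta_{t+1}-\Theta_t\|_F\le\frac{L\zeta}a\,\eta\|\nabla F(x_t)\|.$$

On the convex set $\|\Theta\|\le1-\omega$, define $\psi_t(\Theta):=\log\det(I-A_t^{-1}B_t\Theta^T)$. The matrix inside has positive determinant and singular values in $[\omega,2]$. Thus $k\log\omega\le\psi_t\le k\log2$, and $\psi_t$ is $(\sqrt k/\omega)$-Lipschitz in the Frobenius norm.

Let $\mathcal V_t:=\log|\det A_t|+\psi_t(\Theta_t)$. Taking determinants in (25) yields

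$$\Phi(\hat G_t)=\mathcal V_{t+1}-\mathcal V_t+\psi_{t+1}(\Theta_t)-\psi_{t+1}(\Theta_{t+1}).$$

Summation over $t<T$ proves the claim. □

**Lemma 6.** *For all $t$,*

$$\Phi(U^TG_t)\ge\frac\eta{\delta_*^2}\big(\Delta_t-4R\|\nabla F(x_t)\|\big).$$

*Proof.* We omit $t$ and let $\gamma_1,\dots,\gamma_r$ be the singular values of $U^TG$. In both cases $M^*=zUV^T$, so $-\langle G,M^*\rangle\le z\sum_i\gamma_i$. By (7) and (16),

$$\begin{aligned}\Delta&\le\tfrac12\langle\nabla_WF,W\rangle+\tfrac12\langle\nabla_HF,H\rangle+\langle\nabla_bF,b-b^*\rangle+z\sum_i(\gamma_i-\lambda)\\&\le2R\|\nabla F\|+z\sum_i(\gamma_i-\lambda).\end{aligned}$$

Since $s(\lambda)=0$ and $s'(\lambda)=-2z/\delta_*^2$, concavity gives

$$-\sum_is(\gamma_i)\ge\frac2{\delta_*^2}\big(\Delta-2R\|\nabla F\|\big).$$

All singular values of $U^TG^*$ equal $\lambda$. By Mirsky's inequality and the convexity and smoothness of $g$,

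$$\sum_is(\gamma_i)^2\le\sum_i(\gamma_i-\lambda)^2\le\|G-G^*\|_F^2\le2LD\le2L\Delta.$$

Now use $\log(1+y)\ge y-y^2$ for $y\ge-\frac12$. The claim follows because $\delta_*\le R$ and (24) imply $2\eta L\le1/\delta_*^2$. □

**Theorem 4.** *Suppose that $\lambda_W<\lambda_H$, that (A) or (B) holds, and that (23) and (24) hold. Then for every $T\ge1$,*

$$\Delta_T\le\frac{C_1}{\eta T}+\frac{C_2}{\sqrt{\eta T}}, \tag{26}$$

*where*

$$C_1:=k\delta_*^2\log\frac{6R}{\omega\alpha},\qquad C_2:=\sqrt{2F_0}\Big(4R+\frac{\delta_*^2\sqrt kL\zeta}{a\omega}+\frac{4\delta_*^2}{\sqrt{(1-\tau)\lambda_{\min}}}\Big).$$

*Suppose in addition that $\mu$ is a growth modulus throughout $\{\Delta\le\bar\Delta\}$ for some $\bar\Delta>0$. Set*

$$\Delta_*:=\min\Big\{\bar\Delta,\ \frac{(1-\tau)\lambda z}{16(1+\chi)},\ (1-\tau)N\lambda^2\Big\},\qquad T_0:=\Big\lceil\frac1\eta\max\Big\{\frac{2C_1}{\Delta_*},\frac{4C_2^2}{\Delta_*^2}\Big\}\Big\rceil.$$

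*Then $x_t$ converges R-linearly to a point of $\mathcal X$, and*

$$\Delta_t\le\Delta_*\Big(1-\frac{\eta(1-\tau)^2\lambda_{\min}}{400(1+\chi)}\Big)^{t-T_0}\quad\text{for all }t\ge T_0. \tag{27}$$

*Proof.* We claim that

$$\sum_{t<T}\Phi(U^TG_t)\le k\log\frac{6R}{\omega\alpha}+\Big(\frac{\sqrt kL\zeta}{a\omega}+\frac4{\sqrt{(1-\tau)\lambda_{\min}}}\Big)\mathcal S_T. \tag{28}$$

Since $\Delta_t$ is nonincreasing, (26) follows from this claim and Lemmas 4 and 6.

In case (A), the claim follows from Lemma 5 and $|\det A_T|\le R^k$.

In case (B), we must remove the contribution of the all-ones direction. Let $s_0:=s(\tau\lambda)$, so that $0<s_0\le\lambda_W\le\lambda_b$. The matrix in (20) satisfies $s_0I\preceq Q_t\preceq\ell I$ along the trajectory, and (21) gives $\xi_{t+1}=(I-\eta Q_t)\xi_t$. Since $\|\xi_0\|\le3R$,

$$|\det A_T|\le R^{K-1}\|W_Tu\|\le3R^K(1-\eta s_0)^T. \tag{29}$$

At an iterate, let $G^\circ:=PG(I-vv^T)-\tau\lambda uv^T$. Its block structure gives

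$$\Phi(G^\circ)=\Phi(U^TG^\circ)+\log(1-\eta s_0).$$

Moreover, $G-G^\circ=(uu^TE+PEvv^T)/N$, which has Frobenius norm at most $e_0/\sqrt{N(1-\tau)}$ by (22). Since $1-\eta s\ge\frac12$, Mirsky's inequality shows that $\Phi$ is $2\eta\sqrt K$-Lipschitz. Using this twice, together with $K\le N$, we obtain

$$\Phi(U^TG_t)\le\Phi(G_t)-\log(1-\eta s_0)+\frac{4\eta\|\nabla F(x_t)\|}{\sqrt{(1-\tau)\lambda_{\min}}}.$$

Sum over $t<T$ and apply Lemma 5 and (29). The terms $T\log(1-\eta s_0)$ cancel, proving (28).

For $t\ge T_0$, (26) gives $\Delta_t\le\Delta_*$. By (9), some optimal $W^*$ satisfies $\|W_t-W^*\|_F\le\rho\sqrt z/2$. Thus (12) holds with $\theta=\frac12$, and Lemma 2 gives $\Delta_t\le8(1+\chi)e^2$.

In case (A), $e=e_0$. In case (B), Lemma 3 gives either $e\le5e_0/(1-\tau)$ or $e_0^2>(1-\tau)N\lambda^2\ge\Delta_t$. In all cases,

$$\Delta_t\le\frac{200(1+\chi)}{(1-\tau)^2\lambda_{\min}}\|\nabla F(x_t)\|^2.$$

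Together with Lemma 4, this proves (27). Finally, $\|x_{t+1}-x_t\|^2\le2\eta\Delta_t$, so the iterates converge R-linearly, and their limit is optimal. □

Separate constant step sizes remove both the ordering of the penalties and the imbalance condition.

**Corollary 1.** *Let the classes be balanced and $c>0$. Consider the bias-free MSE loss, the MSE loss with a bias and $c'<0$, or the CE loss with or without a bias. Let $x_0$ be any point with $\sigma_0>0$, where $\sigma_0:=\sigma_K(W_0)$ for MSE and $\sigma_0:=\sigma_{K-1}(W_0P)$ for CE. Set*

$$q:=\max\big\{1,\ 2\sqrt{\lambda_W/\lambda_H},\ \lambda_W/\lambda_b,\ 2\|H_0\|/\sigma_0\big\}.$$

*For an explicit $\eta>0$, gradient descent with step sizes $\eta/q$, $q\eta$, and $\eta$ for $W$, $H$, and $b$ satisfies $\operatorname{dist}(x_t,\mathcal X)\le\epsilon$ for all $\epsilon\in(0,1)$ and $t\ge\mathcal P\log(2/\epsilon)$. Here $\mathcal P$ is a fixed polynomial in*

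$$N,\quad\|x_0\|,\quad1/\sigma_0,\quad\lambda_{\max},\quad1/\lambda_{\min},\quad1/c,\quad1/(1-\tau).$$

*Proof.* In the variables $(\sqrt qW,H/\sqrt q,b)$, the iteration is gradient descent with the single step size $\eta$ for Problem (1) with penalties $\lambda_W/q$, $q\lambda_H$, and $\lambda_b$. Problem (3) and the objective values are unchanged. The choice of $q$ gives

$$a\ge\tfrac34\lambda_H,\qquad\lambda_W/q\le\lambda_b,\qquad\alpha^2\ge q\sigma_0^2-\|H_0\|^2/q\ge\tfrac34\sigma_0^2.$$

Apply Theorem 4 in the new variables, with $\eta$ equal to the upper bound in (24). For MSE, take $\mu=1/N$ and $\bar\Delta=1$. For CE, Proposition 3 allows $\mu=\pi/(2N)$ and $\bar\Delta=\pi/(4N)$, where $\pi=\sqrt n\lambda$.

In each case $L=1/N$, $z\ge c$, and $\delta_*\le R$, while $F_0$ is polynomially bounded in the listed quantities. The same is therefore true of $\chi$, $C_1$, $C_2$, $1/\eta$, $1/\Delta_*$, and $T_0$. The conclusion follows from (27) and (9). □

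## References

[1] Linear convergence analysis of neural collapse under the MSE loss. Manuscript, July 5, 2024.

[2] P. Wang, H. Liu, C. Yaras, L. Balzano, and Q. Qu. Linear convergence analysis of neural collapse with unconstrained features. *NeurIPS Workshop on Optimization for Machine Learning*, 2022.

[3] V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences*, 117(40):24652–24663, 2020.

[4] D. G. Mixon, H. Parshall, and J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619, 2020.

[5] Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Annals of Operations Research*, 46(1):157–178, 1993.

[6] B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3):471–501, 2010.

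[7] T. Tao, S. Pan, and S. Bi. Error bound of critical points and KL property of exponent 1/2 for squared F-norm regularized factorization. arXiv:1911.04293, 2019.

[8] P. Chen, R. Jiang, and P. Wang. Error bound analysis for the regularized loss of deep linear neural networks. arXiv:2502.11152, 2025.

[9] Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

[10] J. Zhou, X. Li, T. Ding, C. You, Q. Qu, and Z. Zhu. On the optimization landscape of neural collapse under MSE loss: global optimality with unconstrained features. *ICML*, 2022.

[11] C. Ciliberto, D. Stamos, and M. Pontil. Reexamining low rank matrix factorization for trace norm regularization. arXiv:1706.08934, 2017.

[12] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

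[13] H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*, 2021.

[14] S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

[15] C. Garrod, J. P. Keating, and C. Thrampoulidis. Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006, 2025.

[16] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[17] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.
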